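\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{|#1|}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\vol}{vol}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mach}{\eps_{\text{mach}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\title{The Trade-Off Between Fill and Growth in\\Rank Revealing Gaussian Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
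\maketitle

\begin{abstract}
  It is shown that no pivoting strategy makes Gaussian elimination both sparse
  and stable on all matrices that have sparse factors. For a small relative
  tolerance $\beta$ there are $n\times n$ matrices with $\OO(n\log n)$ nonzeros
  and an elimination order without fill, on which every choice of pivots that
  reduces the Schur complement to $\beta$ yields either $n^2/10$ nonzeros in the
  factors or growth at least $n^{-\OO(1)}/\beta$. The bound is sharp up to the
  polynomial factor. Every matrix with a separator tree of logarithmic depth has
  a rank revealing factorization with growth at most $n^{\OO(1)}/\beta$ whose
  fill is bounded in terms of the separators alone. Its pivots are defined by
  nested submatrices of maximum volume. A variant that runs in polynomial time
  keeps this growth bound when the separators have bounded size. A weaker lower
  bound, with constants depending on $n$, holds when entries may be dropped or
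  perturbed.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper addresses the question whether the pivots in Gaussian elimination can
be chosen so that the factors of a sparse matrix stay sparse and their entries
stay small. Let $A\in\RR^{m\times n}$ be scaled to $\norm{A}_C=1$, where
$\norm{\cdot}_C$ is the largest absolute entry, and let $0<\beta\le1$. The
elimination is to end with a pivot block $A_{11}$ whose Schur complement
$A/A_{11}$ is negligible and whose dimension is the numerical rank, in the sense
that
\begin{equation}
  \label{eq:reveal}
  \norm{A/A_{11}}_C\le\beta \quad\text{and}\quad
  \norm{A_{11}^{-1}}_C\le\beta^{-1}.
\end{equation}
Schork and Gondzio \cite{schork} obtain such a block from a basis of maximum
volume in $\bmat{A&\beta I_m}$. In contrast to Pan's method \cite{pan}, theirs
does not involve the normal matrix $A^TA$, which can be full when $A$ is sparse.
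They leave a sparse factorization as a problem for further research. Such a
factorization needs an order of the pivots in addition to the final block, and
the order decides about fill and growth.

The two aims are known to compete. For the arrow matrix
\begin{equation}
  \label{eq:arrow}
  A=\bmat{\eps I_{n-1}&\one\\ \one^T&0}, \qquad 0<\eps\le1/n,
\end{equation}
diagonal pivots give growth $(n-1)/\eps$, whereas the large pivots $(n,1)$ and
$(1,n)$ give a full Schur complement. Here the conflict is only apparent. After
the pivots $(n,1)$ and $(2,n)$ the Schur complement is again an arrow matrix,
which can be factorized without fill and without growth. Druinsky and Toledo
\cite{druinsky} show that partial pivoting can be arranged to give linear fill
for every matrix whose graph is a tree. One might hope that a sufficiently
careful choice of pivots always exists.

It will be shown that this is not so, and the extent of the conflict will be
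determined up to a polynomial factor.
\begin{itemize}
\item If $A$ has a separator tree of depth $\OO(\log(m+n))$, then
  \eqref{eq:reveal} can be reached with growth at most $(m+n)^{\OO(1)}/\beta$ and
  with $\OO((m+n)h)$ nonzeros in the factors. Here $h$ is the largest total size
  of the separators on a path of the tree (Theorem~\ref{thm:upper}).
\item For infinitely many $n$ and all $\beta$ below a fixed power of $1/n$ there
  is an $n\times n$ matrix with such a tree and $h=\OO(\log n)$ for which this
  cannot be improved. Any row and column order that reaches the first inequality
  in \eqref{eq:reveal} with fewer than $n^2/10$ nonzeros has growth at least
  $n^{-\OO(1)}/\beta$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tradeoff}).
\end{itemize}
For nonsingular matrices with such trees, the worst case growth of a sparse $LU$
factorization is therefore the condition number, up to polynomial factors. The
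lower bound applies to strategies with unlimited computing time and full
knowledge of the entries. It persists in weaker forms when entries may be dropped
or perturbed, and when all nonzeros have comparable magnitude
(Section~\ref{sec:robust}). The upper bound is an existence result. A variant
that runs in polynomial time has a larger growth bound, which is still polynomial
in $m+n$ and $1/\beta$ for separators of bounded size
(Theorem~\ref{thm:polytime}).

The maximum volume concept is the established tool for rank revealing
elimination, see \cite{damle,pan,schork}. Shah and Urschel \cite{shah} proved
that every nonsingular matrix has a row order with polynomial growth if fill is
ignored. If growth is ignored, factorizations with little fill for matrices of
small treewidth are given in \cite{fomin,solomonik}. To the best of our
knowledge, no lower bound on the fill of all stable pivot orders of this kind has
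been available. Section~\ref{sec:comparison} compares the results with existing
methods.

Throughout the paper arithmetic is exact. $A[I,J]$ is the submatrix with rows $I$
and columns $J$, and a colon stands for all indices. The rows of $A[I,J]^{-1}$
are indexed by $J$ and its columns by $I$. The singular values are
$\sigma_1\ge\sigma_2\ge\ldots$, their product is $\vol(\cdot)$, and $\kappa$ is
the condition number in the 2-norm. The empty matrix is nonsingular and has
volume 1 and norm 0. Vectors are set in bold and $\one$ is the vector of ones.

\section{Pivot Sequences and Separator Trees}
\label{sec:prelim}

\begin{definition}
  A pivot sequence for $A$ is a list $(i_1,j_1),\ldots,(i_r,j_r)$ with distinct
  rows and distinct columns such that $B_t=A[I_t,J_t]$ is nonsingular for all
  $t$, where $I_t=\{i_1,\ldots,i_t\}$ and $J_t=\{j_1,\ldots,j_t\}$. Let
  $S_t=A/B_t$, $S_0=A$ and $A_{11}=B_r$. Row $i_t$ and column $j_t$ of $S_{t-1}$
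  are the pivot row and pivot column of step $t$. The size of the sequence is the
  total number of nonzeros in its pivot rows and columns, each pivot counted
  once. Its growth is $g=\max_t\norm{S_t}_C/\norm{A}_C$.
\end{definition}

The size is the number of nonzeros in the factors $L$ and $U$ without the unit
diagonal. Let $\pi_t$ be the $t$-th pivot and $Y=B_t^{-1}$, so that
$Y_{j_t,i_t}=1/\pi_t$. Define
\begin{equation}
  \label{eq:xy}
  \bx_t=\pi_tY[:,i_t], \qquad \by_t^T=Y[j_t,:],
\end{equation}
both extended by zeros. Then $A\bx_t$ is the pivot column, $\by_t^TA$ is the
pivot row divided by $\pi_t$, and on the remaining rows and columns
\begin{equation}
  \label{eq:update}
  S_t=S_{t-1}-(A\bx_t)(\by_t^TA).
\end{equation}
The vector $\bx_t$ has entry 1 in position $j_t$ and is annihilated by the rows
$I_{t-1}$ of $A$, so it depends on these rows only.

Jacobi's identities will be used repeatedly. If $B$ is nonsingular, $X=B^{-1}$,
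and $B'$ is obtained from $B$ by deleting rows $I$ and equally many columns $J$,
then
\begin{equation}
  \label{eq:jacobi}
  \vol(B')=\vol(B)\vol(X[J,I]).
\end{equation}
If this number is not zero, then
\begin{equation}
  \label{eq:jacobi2}
  (B')^{-1}=X/X[J,I], \qquad (B/B')^{-1}=X[J,I].
\end{equation}

\begin{lemma}
  \label{lem:perturb}
  Let $A$ and $\tilde A$ be square with inverses of 2-norm at most $M$, and let
  $\Delta=\norm{A-\tilde A}_2$. Let a pivot sequence for $A$ satisfy
  $\norm{S_t}_2\le G$ for all $t$. Then $\norm{B_t^{-1}}_2\le M+GM^2$. If
  $2GM^2\Delta\le1$, then it is also a pivot sequence for $\tilde A$, with
  $\norm{\tilde S_t}_2\le2G$ and $\norm{\tilde S_t-S_t}_2\le2G^2M^2\Delta$.
\end{lemma}
\begin{proof}
  By \eqref{eq:jacobi2}, $S_t^{-1}$ is a submatrix of $A^{-1}$ and $B_t^{-1}$ is
  its Schur complement. This gives the first bound. The corresponding submatrix
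  of $\tilde A^{-1}$ differs from $S_t^{-1}$ by at most $M^2\Delta\le1/(2G)$.
  Hence it has an inverse of norm at most $2G$. By \eqref{eq:jacobi} and
  \eqref{eq:jacobi2}, $\tilde B_t$ is nonsingular and that inverse is
  $\tilde S_t$. Finally
  $\tilde S_t-S_t=\tilde S_t(S_t^{-1}-\tilde S_t^{-1})S_t$.
\end{proof}

\begin{definition}
  A separator tree for $A$ is a rooted tree together with an assignment of the
  rows and columns of $A$ to its nodes, such that $A_{ij}\neq0$ only if the nodes
  of row $i$ and column $j$ lie on a common path from the root.
\end{definition}

For a node $v$, let $s_v$ be the number of rows and columns assigned to $v$, and
let $V_v$ be the set of those assigned to its subtree. Let $\partial_v$ be the
number of rows and columns outside $V_v$ that share a nonzero with a member of
$V_v$. Let $h_v$ be the largest sum of the numbers $s_u$ on a path from $v$ down
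to a leaf, and let $h$ be its value at the root. The depth $d$ is the largest
number of edges on a path from the root. Nested dissection \cite{george} produces
such trees with logarithmic depth.

\section{Sparse Rank Revealing Factorization}
\label{sec:upper}

This section proves the following theorem.

\begin{theorem}
  \label{thm:upper}
  Let $A\in\RR^{m\times n}$ have $\norm{A}_C=1$ and a separator tree of depth
  $d$. Let $N=m+n$ and $0<\beta\le1$. There is a pivot sequence such that
  \begin{enumerate}
  \item[(i)] $A_{11}$ satisfies \eqref{eq:reveal} and has maximum volume among
    the submatrices of its dimension;
  \item[(ii)] the growth is at most $16^{d+1}N^5/\beta$;
  \item[(iii)] the size is at most $4Nh$, and at most
    $\sum_vs_v(2\partial_v+8h_v)$ of the nonzeros belong to the factors of
    $A_{11}$.
  \end{enumerate}
\end{theorem}

By (i), the singular value bounds of \cite[Theorem~4.1]{schork} apply to
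$A_{11}$. If $A$ is square and nonsingular, then $\beta=\sigma_n(A)/N$ forces
$r=n$, and the growth is at most $16^{d+1}N^6\kappa(A)$. As an example for (iii),
take the five-point pattern on a square grid, bordered by a fixed number of full
rows and columns. Nested dissection gives
$s_v,\partial_v,h_v=\OO(\abs{V_v}^{1/2})$. The factors of $A_{11}$ then have
$\OO(n\log n)$ nonzeros, although $A^TA$ is full.

The proof applies the device of \cite{schork} at every node of the tree, with a
tolerance that decreases towards the leaves.

\begin{definition}
  For a $k\times k$ matrix $B$ and $\gamma>0$ let
  $\vol_\gamma(B)=\gamma^{-k}\vol(B)$. The matrix $B$ is $\gamma$-dominant if no
  square submatrix of $B$, including the empty one, has larger $\vol_\gamma$.
\end{definition}

By \eqref{eq:jacobi}, $B$ is $\gamma$-dominant if and only if it is nonsingular
and every minor of $B^{-1}$ of order $l$ is at most $\gamma^{-l}$ in absolute
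value, for every $l$. The basis of $\bmat{A&\beta I_m}$ that belongs to $A_{11}$
has volume $\beta^m\vol_\beta(A_{11})$.

The first lemma is in essence the result of \cite{shah} on row orders with
polynomial growth, and no novelty is claimed for it. A proof of the form needed
here is included.

\begin{lemma}
  \label{lem:nested}
  The rows of a nonsingular $k\times k$ matrix $W$ can be ordered so that all
  leading blocks $W_t$ are nonsingular and
  $\norm{W[:,1{:}t]\,W_t^{-1}}_F^2\le k^3$.
\end{lemma}
\begin{proof}
  Let $R_t$ be a random set of $t$ rows, drawn with probability proportional to
  $\vol(W[R_t,1{:}t])^2$. This is the determinantal measure of the span of the
  first $t$ columns. The determinantal measure of a subspace is stochastically
  dominated by that of any larger subspace \cite[Theorem~6.2]{lyons}. By
  Strassen's theorem \cite{strassen}, the sets can therefore be drawn jointly so
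  that $R_1\subset\ldots\subset R_k$.

  The rows $R_t$ of $W[:,1{:}t]\,W[R_t,1{:}t]^{-1}$ form an identity matrix. By
  Cramer's rule, the other entries have absolute value
  $\vol(W[R',1{:}t])/\vol(W[R_t,1{:}t])$, where $R'$ differs from $R_t$ by one
  exchange. Each $R'$ has $t(k-t)$ such neighbours. The expected squared
  Frobenius norm is thus at most $t+t(k-t)\le k^2$, as in \cite{avron}. Summing
  over $t$ proves the claim.
\end{proof}

The next lemma is the key step. It shows that $s$ prescribed rows can be removed
from a dominant matrix at the price of at most $s$ further rows and a constant
factor in the tolerance.

\begin{lemma}
  \label{lem:shrink}
  Let $B$ be $\gamma$-dominant and let $R$ be a set of $s$ rows, or of $s$
  columns, of $B$. Let $B'$ maximize $\vol_{\gamma/4}$ among the square
  submatrices of $B$ that avoid $R$. Then $B'$ is $(\gamma/4)$-dominant and
  $k=\dim B-\dim B'\le2s$. The deleted rows and columns can be restored one pair
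  at a time so that each intermediate matrix has an inverse with entries at most
  $(1+k^{5/2})/\gamma$.
\end{lemma}
\begin{proof}
  By symmetry let $R$ consist of rows. Submatrices of $B'$ avoid $R$, so $B'$ is
  $(\gamma/4)$-dominant. Let $X=B^{-1}$, let $I\supset R$ and $J$ be the deleted
  rows and columns, and put $W=X[J,I]$. Let $\mu>0$ be the largest volume of an
  $s\times s$ submatrix of $X[:,R]$. By \eqref{eq:jacobi} and the choice of $B'$,
  \[
    \vol(W)\ge\mu\,(4/\gamma)^{k-s}.
  \]
  Laplace expansion of $\det W$ along the columns $R$ and the dominance of $B$
  give
  \[
    \vol(W)\le\binom{k}{s}\mu\,\gamma^{-(k-s)}.
  \]
  Hence $4^{k-s}\le2^k$, that is, $k\le2s$.

  The set $J$ was not restricted in the maximization. Therefore $W$ has maximum
  volume in $X[:,I]$, and $\norm{X[:,I]W^{-1}}_C\le1$ by Cramer's rule. Order the
  rows of $W$ by Lemma~\ref{lem:nested}, and let $I'$ and $J'$ be the first $t$
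  elements of $I$ and $J$. Each row of
  \begin{equation}
    \label{eq:multipliers}
    X[:,I']W_t^{-1}=\bigl(X[:,I]W^{-1}\bigr)\bigl(W[:,1{:}t]\,W_t^{-1}\bigr)
  \end{equation}
  has 2-norm at most $k^2$ and thus 1-norm at most $k^{5/2}$. Deleting $I'$ and
  $J'$ from $B$ leaves a matrix with inverse $X/W_t$, and
  $\norm{X/W_t}_C\le(1+k^{5/2})\norm{X}_C$. Since $\norm{X}_C\le1/\gamma$,
  letting $t$ run from $k$ to 0 completes the proof.
\end{proof}

Algorithm~\ref{alg:order} builds the pivot sequence. It writes
$\texttt{shrink}(B,R,\gamma)$ for the matrix $B'$ of Lemma~\ref{lem:shrink},
where members of $R$ that do not occur in $B$ are ignored.

\begin{algorithm}
  \caption{\texttt{order\_pivots}}
  \label{alg:order}
  \begin{algorithmic}[1]
    \Require $A$, a separator tree, $\beta>0$
    \State Choose a square submatrix $A_{11}$ of $A$ that maximizes $\vol_\beta$
    \State \Call{Visit}{root, $A_{11}$, $\beta$}
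    \Procedure{Visit}{$v$, $B$, $\gamma$}
    \State $B'\gets\texttt{shrink}(B,\text{rows assigned to }v,\gamma)$
    \State $B''\gets\texttt{shrink}(B',\text{columns assigned to }v,\gamma/4)$
    \For{each child $u$ of $v$}
    \State \Call{Visit}{$u$, part of $B''$ in $V_u$, $\gamma/16$}
    \EndFor
    \State Append the pivots that lead from $B''$ to $B'$ and from $B'$ to $B$
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  $A_{11}$ belongs to a basis of maximum volume in $\bmat{A&\beta I_m}$. It is
  $\beta$-dominant, and (i) follows from \cite[Lemma~3.1]{schork} with $\rho=1$.

  Suppose that $B$ is $\gamma$-dominant and lies in $V_v$. Then $B''$ is
  $(\gamma/16)$-dominant and contains no row or column assigned to $v$. Hence it
  is block diagonal with one block for each child. The blocks are square because
  $B''$ is nonsingular. They are $(\gamma/16)$-dominant because minors of their
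  inverses are minors of $(B'')^{-1}$. The recursion is therefore well defined,
  and at most $2s_v$ pivots are appended at $v$.

  Let step $t$ be made at node $v$. Then $B_t$ is block diagonal. One block is an
  intermediate matrix of Lemma~\ref{lem:shrink} and lies in $V_v$. The others are
  the dominant matrices of completed subtrees outside $V_v$. Consequently
  \[
    \norm{B_t^{-1}}_C\le\bigl(1+(N/2)^{5/2}\bigr)16^{d+1}/\beta .
  \]
  Now (ii) follows from $\norm{S_t}_C\le1+t^2\norm{B_t^{-1}}_C$ and $t\le N/2$.

  By the block structure, $\bx_t$ and $\by_t$ are supported in $V_v$. Each
  nonzero of the pivot row or column thus belongs to a member of $V_v$ or to one
  of its $\partial_v\le h$ outside neighbours. The neighbours contribute at most
  $\sum_v2s_v\partial_v\le2Nh$ nonzeros. A given row or column lies in $V_v$ only
  for the nodes $v$ on one path, where at most $2h$ steps are made. This proves
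  the bound $4Nh$. If a row or column is itself eliminated at node $u$, then only
  the part of that path from $u$ downwards counts, with at most $2h_u$ steps. At
  most $4s_u$ rows and columns are eliminated at $u$. This proves the second
  bound in (iii).
\end{proof}

Algorithm~\ref{alg:order} uses global maxima. Local maxima can be found
efficiently and give the following result.

\begin{theorem}
  \label{thm:polytime}
  Under the assumptions of Theorem~\ref{thm:upper}, let $A$ and $\beta$ be
  rational and $s=\max_vs_v$. A pivot sequence can be computed in deterministic
  polynomial time that satisfies (iii), satisfies \eqref{eq:reveal} with both
  right-hand sides doubled, and has growth at most
  $N^2(2s)^{\OO(1+d+\log s)}/\beta$.
\end{theorem}
\begin{proof}
  Rows or columns of local 2-maximum volume, meaning that no single exchange more
  than doubles the volume, are found by repeated exchanges. Their number is
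  polynomial in the input length because each one doubles the volume. Compute
  $A_{11}$ in this way, that is, by the algorithm of \cite{schork} with $\rho=2$.
  In \texttt{shrink} take $I=R$ and choose $J$ so that $W=X[J,R]$ has local
  2-maximum volume in $X[:,R]$. Then $k\le s$, $\norm{X[:,I]W^{-1}}_C\le2$ and
  $\norm{(B')^{-1}}_C\le(1+2s)\norm{B^{-1}}_C$.

  It remains to replace Lemma~\ref{lem:nested}. For $k>1$ put first those
  $p=\lceil k/2\rceil$ rows of $W$ that have local 2-maximum volume in the first
  $p$ columns. Order the rows of $W_p$ and of $W/W_p$ recursively. Let
  $\Pi_t=\bmat{W[:,1{:}t]\,W_t^{-1}&0}\in\RR^{k\times k}$, and let $\Pi'_t$ and
  $\Pi''_t$ be the same matrices for $W_p$ and $W/W_p$. Then
  $\norm{\Pi_p}_\infty\le k+1$ and
  \[
    \Pi_t=\Pi_p\bmat{\Pi'_t&0\\0&0}\quad(t\le p),\qquad
    I-\Pi_t=\bmat{I&0\\0&I-\Pi''_{t-p}}(I-\Pi_p)\quad(t>p).
  \]
  Each level of the recursion multiplies $1+\max_t\norm{\Pi_t}_\infty$ by at most
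  $k+3$. The rows of \eqref{eq:multipliers} therefore have 1-norm
  $(2s)^{\OO(1+\log s)}$. The rest of the proof of Theorem~\ref{thm:upper} is
  unchanged.
\end{proof}

\section{Lower Bound for All Pivot Sequences}
\label{sec:lower}

It will now be shown that the factor $1/\beta$ in Theorem~\ref{thm:upper} cannot
be avoided, even if almost all sparsity is given up.

\begin{theorem}
  \label{thm:lower}
  There are absolute constants $C$ and $n_0$ with the following property. Let
  $q\ge2$ and $d\ge1$ be integers, let
  $n=8(d+4)q^d+(1+q+\ldots+q^d)\ge n_0$ and let $0<\eps\le n^{-C}$. There is a
  matrix $A\in\RR^{n\times n}$ such that
  \begin{enumerate}
  \item[(i)] $A$ has $\OO(nqd)$ nonzeros and a separator tree of depth $d$ with
    $h=\OO(qd)$, and it can be factorized with diagonal pivots without fill;
  \item[(ii)] $\norm{A}_C\le1.1$, $\abs{A_{ii}}\ge0.9$ for all $i$, and
    $\norm{A^{-1}}_2\le n^3/\eps$;
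  \item[(iii)] every pivot sequence of length at least $n/2$ and growth at most
    $n^{-C}/\eps$ has size at least $n^2/10$.
  \end{enumerate}
\end{theorem}

For $q=2$ the matrix has $\OO(n\log n)$ nonzeros. By (ii) it is equilibrated and
has large diagonal entries. The proof gives $C=243$, and no attempt has been made
to reduce this value.

Take the complete $q$-ary tree of depth $d$ and regard each node as lying both
above and below itself. Each leaf owns $b=8(d+4)$ \emph{plain} indices. Each node
$v$ owns one \emph{hub} index, also denoted by $v$. The hub of the root is $o$.

Two matrices $E$ and $W$ are defined whose rows correspond to the plain indices.
$E$ has one column for each leaf, namely its indicator vector. $W$ has one column
for each node. For a node $v$ at depth $l$, this column has entries $1$ and $-1$
at the positions $2l+1$ and $2l+2$ of every leaf below $v$, and zeros elsewhere.
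The columns of $\bmat{E&W}$ are orthogonal and have squared norms between 2 and
$n$. Let $F$, $W_c$ and $W_r$ be obtained from $E$, $W$ and $W$ by adding
independent normal noise of mean zero and standard deviation $\eta=n^{-4}$ to
every entry whose plain index lies below the node of its column. Put
\[
  A^\circ=\bmat{\eps I+EF^T&W_c\\ W_r^T&-I}.
\]

For the separator tree, assign each plain index to its leaf, each hub $v\neq o$
to the \emph{parent} of $v$, and $o$ to the root. Let $\PP$ be the set of all
index pairs whose nodes lie on a common path from the root. It contains the
pattern of $A^\circ$. The matrix of the theorem is
\[
  A=A^\circ+\tau Z,\qquad\tau=\eps^3,
\]
where the entries of $Z$ are independent and uniform in $[-1,1]$ on $\PP$, and
zero elsewhere.

The two parts have different tasks. $A^\circ$ forces any sequence of small growth
to use the hubs above a leaf early. $\tau Z$ then passes the full row or column
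of $o$ down the tree from hub to hub. Below, $n$ is sufficiently large, and
``with high probability'' means with probability tending to 1 as $n\to\infty$,
uniformly in the other parameters. Let $M=n^3/\eps$.

\begin{lemma}
  \label{lem:structure}
  With high probability the following holds.
  \begin{enumerate}
  \item[(a)] All noise terms are at most $n^{-3}$ in absolute value, and
    $\norm{(A^\circ)^{-1}}_2\le M/2$.
  \item[(b)] For every set of $d+3$ plain indices of one leaf and every $j$ in
    this set, there is a vector $\bz$ supported on the set with $z_j=1$,
    $A^\circ\bz=\eps\bz$ and $\norm{\bz}_2\le n^{16}$.
  \end{enumerate}
  Without the norm bound, (b) holds almost surely.
\end{lemma}
\begin{proof}
  The bound on the noise follows from the Gaussian tail. Let $X=\bmat{E&W_c}$ and
  $Y=\bmat{F&W_r}$. Both are within $n^{-2}$ of $\bmat{E&W}$ in the 2-norm. Hence
  $Y^TX$ is within 1 of a diagonal matrix with entries at least 2, and
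  $\norm{(\eps I+Y^TX)^{-1}}_2\le1$. The Schur complement of the block $-I$ in
  $A^\circ$ is $\eps I+XY^T$. Its inverse
  \[
    \eps^{-1}\bigl(I-X(\eps I+Y^TX)^{-1}Y^T\bigr)
  \]
  has norm at most $3n/\eps$. The two unit triangular factors of this block
  elimination have inverses of norm at most $2\sqrt n$. This proves (a).

  For a leaf, form the $(d+2)\times b$ matrix from its row of $F^T$ and the rows
  of $W_r^T$ of the $d+1$ nodes above it, restricted to the leaf. A null vector
  $\bz$ of this matrix satisfies $A^\circ\bz=\eps\bz$. All entries carry
  independent noise, so its submatrices of order $d+2$ are almost surely
  nonsingular. In such a submatrix, a given row is within $n^{-14}$ of the span
  of the others with probability at most $n^{-14}/\eta=n^{-10}$. Over all leaves
  there are at most $(d+2)q^d2^b\le2^{32}n^9$ such events. If none occurs, then
  all these submatrices have inverses of norm at most $\sqrt{d+2}\,n^{14}$.
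  Solving for the $d+2$ free entries of $\bz$ gives (b).
\end{proof}

\begin{lemma}
  \label{lem:gauss}
  Let $\boldsymbol\xi$ have independent normal entries of mean zero and standard
  deviation $\eta$. Let $V=\bmat{\mathbf v_1&\cdots&\mathbf v_k}$ have rank $k$
  and let $a_1,\ldots,a_k\in\RR$. Then
  \[
    \EE\prod_{t=1}^k\abs{a_t+\mathbf v_t^T\boldsymbol\xi}^{-1/2}
    \le(3\eta^{-1/2})^k\vol(V)^{-1/2}.
  \]
\end{lemma}
\begin{proof}
  For a standard normal $\xi$ and any $a$,
  $\EE\abs{a+\xi}^{-1/2}\le1+4/\sqrt{2\pi}<3$. Given the preceding factors,
  $\mathbf v_t^T\boldsymbol\xi$ is normal, and its standard deviation is $\eta$
  times the distance of $\mathbf v_t$ from the span of the preceding columns. The
  product of these distances is $\vol(V)$.
\end{proof}

Call step $t$ of a pivot sequence \emph{regular} if $j_t$ is plain and $J_{t-1}$
contains at least $d+2$ plain indices of the same leaf. Fewer than
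$(d+4)q^d\le n/8$ steps are not regular. A regular step is \emph{covered} if all
hubs above the leaf of $j_t$ belong to $I_t$, or if all of them belong to $J_t$.
Otherwise it is \emph{exposed}. These notions depend on the list of indices only.

\begin{lemma}
  \label{lem:exposed}
  With high probability, every pivot sequence for $A^\circ$ with at least $n/8$
  exposed steps has $\max_t\norm{S_t}_C\ge n^{-240}/(2\eps)$.
\end{lemma}
\begin{proof}
  The minors of $A^\circ$ are polynomials in the noise. A list of indices is
  therefore either never or almost surely a pivot sequence. Fix a list of the
  second kind and let $T$ be its set of exposed steps. For $t\in T$ fix hubs
  $v_t\notin I_t$ and $w_t\notin J_t$ above the leaf of $j_t$. By
  \eqref{eq:update}, step $t$ changes entry $(v_t,w_t)$ of the Schur complement
  by $\alpha_t\omega_t$, up to sign, where
  \[
    \alpha_t=A^\circ[v_t,:]\,\bx_t,\qquad\omega_t=\by_t^TA^\circ[:,w_t].
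  \]

  Firstly consider the numbers $\alpha_t$. Condition on $F$ and $W_c$. Reveal the
  hub rows in the order in which they become pivot rows, and the unused ones
  last. The vectors $\bx_t$ with $v_t=v$ are known before row $v$ is revealed.
  Restrict them to the plain indices below $v$, where row $v$ carries its noise.
  Their entries in the positions $j_t$ form a unit triangular matrix, so the
  restricted vectors have volume at least 1. Applying Lemma~\ref{lem:gauss} to
  one hub after the other, starting from the last, gives
  \begin{equation}
    \label{eq:alpha}
    \EE\prod_{t\in T}\abs{\alpha_t}^{-1/2}\le(3n^2)^{\abs T}\le n^{3n}.
  \end{equation}

  Secondly consider the numbers $\omega_t$. For a hub $w$ let $T_w$ be the set of
  $t\in T$ with $w_t=w$. Let $\Lambda_w$ have the columns $\by_t$, $t\in T_w$,
  restricted to the plain indices below $w$. For $t\in T_w$ take $\bz_t$ from
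  Lemma~\ref{lem:structure}(b), supported on $j=j_t$ and the first $d+2$ plain
  pivot columns of its leaf. Let $\Theta_w$ have these columns, restricted in the
  same way. On the columns $J_s$, the row $\by_s^TA^\circ$ is the unit vector of
  $j_s$. For $s\ge t$ the support of $\bz_t$ lies in $J_s$, so
  \[
    \eps\,\by_s^T\bz_t=\by_s^TA^\circ\bz_t=
    \begin{cases}1,&s=t,\\0,&s>t.\end{cases}
  \]
  Hence $\Lambda_w^T\Theta_w$ is triangular with diagonal entries $1/\eps$. In
  particular $\Lambda_w$ has full column rank almost surely. On the event of
  Lemma~\ref{lem:structure}, the Cauchy--Binet formula and Hadamard's inequality
  give
  \begin{equation}
    \label{eq:lambda}
    \vol(\Lambda_w)\ge\eps^{-\abs{T_w}}/\vol(\Theta_w)
    \ge(n^{16}\eps)^{-\abs{T_w}}.
  \end{equation}
  Now condition on $F$ and $W_r$ only, and reveal the hub columns in pivot order,
  the unused ones last. The vector $\by_t$ depends only on $B_t$, so $\Lambda_w$
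  is known before column $w$ is revealed. Lemma~\ref{lem:gauss} gives
  \begin{equation}
    \label{eq:omega}
    \EE\Bigl(\prod_w\vol(\Lambda_w)^{1/2}
    \prod_{t\in T}\abs{\omega_t}^{-1/2}\Bigr)\le n^{3n}.
  \end{equation}

  There are at most $n^{3n}$ lists. By Markov's inequality, with probability at
  least $1-2n^{-n}$ the random variables in \eqref{eq:alpha} and \eqref{eq:omega}
  are at most $n^{7n}$ for all lists simultaneously. Together with
  \eqref{eq:lambda} this yields
  \[
    \prod_{t\in T}\abs{\alpha_t\omega_t}\ge n^{-28n}(n^{16}\eps)^{-\abs T}.
  \]
  If $\abs T\ge n/8$, then some factor is at least $n^{-240}/\eps$. The
  corresponding entry has at least half that magnitude before or after the step.
\end{proof}

From now on $A^\circ$ is fixed so that the conclusions of
Lemmas~\ref{lem:structure} and \ref{lem:exposed} hold. Let $\delta=8^{-n}$.

\begin{lemma}
  \label{lem:links}
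  With high probability over $Z$, the following holds for all $I$ and $J$ such
  that $Y=A[I,J]^{-1}$ exists and $\tau\norm{Y}_C\le1/4$.
  \begin{enumerate}
  \item[(a)] If $i,i'\in I$, $j,j'\in J$ and $(i,j')\in\PP$, then
    $\abs{Y_{ji'}}\ge\delta\tau\abs{Y_{ji}}\abs{Y_{j'i'}}$.
  \item[(b)] If $o\in I$, $j\in J$ and $k\notin J$, then
    $\abs{Y[j,:]A[I,k]}\ge\delta\tau\abs{Y_{jo}}$.
  \item[(c)] If $o\in J$, $i\in I$ and $k\notin I$, then
    $\abs{A[k,J]Y[:,i]}\ge\delta\tau\abs{Y_{oi}}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For (a), fix the indices and all entries except $A_{ij'}$. Suppose that two
  values of this entry, which differ by $x$, both satisfy the hypothesis and
  violate the inequality. Let $Y$ and $Y'$ be the two inverses. Since
  $\abs x\le2\tau$, the number $\theta=1+xY_{j'i}$ lies in $[1/2,3/2]$. By the
  Sherman--Morrison formula,
  \[
    Y'_{ji'}=Y_{ji'}-xY_{ji}Y_{j'i'}/\theta,\qquad
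    Y'_{ji}=Y_{ji}/\theta,\qquad Y'_{j'i'}=Y_{j'i'}/\theta.
  \]
  With $p=\abs{Y_{ji}Y_{j'i'}}>0$ it follows that
  $\tfrac23\abs xp\le\abs{Y_{ji'}}+\abs{Y'_{ji'}}<5\delta\tau p$. The violating
  values thus lie in an interval of length $8\delta\tau$, which has probability
  at most $4\delta$.

  The expression in (b) is an affine function of $A_{ok}$ with slope $Y_{jo}$,
  and $(o,k)\in\PP$. Hence (b) fails with probability at most $\delta$, and the
  same holds for (c). There are at most $3n^44^n$ events in total.
\end{proof}

Fix such a $Z$ for which, moreover, all entries of $A$ on $\PP$ and all principal
minors of $A$ are nonzero. The latter conditions hold almost surely. Every matrix
within $1/M$ of $A^\circ$ in the 2-norm has an inverse of norm at most $M$, and
$\norm{A-A^\circ}_2\le n\tau\le1/(2M)$. Let $C=243$ and
\[
  G=n^{-241}/(2\eps),\qquad\zeta=\bigl(\delta\tau/(2n)\bigr)^{d+3}.
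\]

\begin{lemma}
  \label{lem:dense}
  Let a pivot sequence for $A$ have length at least $n/2$ and $\norm{S_t}_2\le G$
  for all $t$. Then in at least $n/5$ steps the pivot row or the pivot column has
  at least $n/2$ entries of absolute value at least $\zeta$.
\end{lemma}
\begin{proof}
  Since $2GM^2n\tau\le1$, Lemma~\ref{lem:perturb} shows that the sequence is a
  pivot sequence for $A^\circ$ with Schur complements of norm at most $2G$. By
  Lemma~\ref{lem:exposed} it has fewer than $n/8$ exposed steps. Hence at least
  $n/5$ of the first $\lfloor n/2\rfloor$ steps are covered. Let $t$ be one of
  them and $Y=B_t^{-1}$. By Lemma~\ref{lem:perturb},
  \[
    \tau\norm{Y}_C\le\tau(M+GM^2)\le1/(4n),
  \]
  so Lemma~\ref{lem:links} applies.

  For each row $i\in I_t$ the identity $\sum_jA_{ij}Y_{ji}=1$ provides a column
  $j\in J_t$ with $\abs{A_{ij}Y_{ji}}\ge1/n$. Call it a \emph{partner} of $i$.
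  Then $\abs{Y_{ji}}\ge1/(2n)$ and $\abs{A_{ij}}>\tau$, so that
  $A^\circ_{ij}\neq0$. In the same way each column in $J_t$ has a partner row.

  Let $v_0,\ldots,v_d=o$ be the hubs above the leaf of $j_t$, from bottom to top.
  Define the \emph{successor} of a plain index of this leaf to be $v_0$, and that
  of $v_l$ to be $v_{l+1}$. A partner of the row or column of a hub $v$ is either
  $v$ itself or a plain index below $v$. An index with successor $v$ is assigned
  to the node $v$. Therefore
  \begin{equation}
    \label{eq:successor}
    \text{an index and a partner of its successor form a pair in }\PP.
  \end{equation}

  Firstly let $v_0,\ldots,v_d\in I_t$. Start with a partner $i$ of column $j_t$.
  It is a plain index of the leaf or one of the $v_l$, and
  $\abs{Y_{j_t,i}}\ge1/(2n)$. If $i\neq o$, let $i'$ be its successor and $j'$ a
  partner of row $i'$. By \eqref{eq:successor} and Lemma~\ref{lem:links}(a),
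  \[
    \abs{Y_{j_t,i'}}\ge\frac{\delta\tau}{2n}\abs{Y_{j_t,i}}.
  \]
  The index $o$ is reached after at most $d+1$ such moves. By
  Lemma~\ref{lem:links}(b), all entries of $\by_t^TA$ outside $J_t$ are then at
  least $(\delta\tau/(2n))^{d+2}$ in absolute value. The pivot row is
  $\pi_t\by_t^TA$, and $\abs{\pi_t}\ge1/\norm{Y}_C\ge\tau$. It therefore has
  $n-t\ge n/2$ entries of absolute value at least $\zeta$.

  Secondly let $v_0,\ldots,v_d\in J_t$. Start with $j'=j_t$, for which
  $\abs{Y_{j',i_t}}=1/\abs{\pi_t}$. Let $j$ be the successor of $j'$ and $i$ a
  partner of column $j$. Then \eqref{eq:successor} and Lemma~\ref{lem:links}(a)
  give $\abs{Y_{j,i_t}}\ge\frac{\delta\tau}{2n}\abs{Y_{j',i_t}}$. After $d+1$
  moves,
  \[
    \abs{\pi_tY_{o,i_t}}\ge\bigl(\delta\tau/(2n)\bigr)^{d+1}.
  \]
  By Lemma~\ref{lem:links}(c), all entries of the pivot column $A\bx_t$ outside
  $I_t$ are at least $\zeta$ in absolute value.
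\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  The separator tree has $h\le2(b+qd+1)$, and $\abs\PP\le nh$. Diagonal
  elimination from the leaves upwards has nonzero pivots and stays within $\PP$.
  This proves (i). Part (ii) follows from Lemma~\ref{lem:structure}(a). Growth at
  most $n^{-C}/\eps$ implies $\norm{S_t}_2\le G$, so (iii) follows from
  Lemma~\ref{lem:dense}.
\end{proof}

\begin{corollary}
  \label{cor:tradeoff}
  Let $n$ be as in Theorem~\ref{thm:lower} with $q=2$, let $0<\beta\le n^{-C-5}$
  and take $\eps=n^5\beta$. Every pivot sequence for $A$ with
  $\norm{A/A_{11}}_C\le\beta\norm{A}_C$ and size less than $n^2/10$ has growth
  larger than $n^{-C-5}/\beta$, and larger than $n^{-C-5}\kappa(A)$.
\end{corollary}
\begin{proof}
  If $r<n$, then $(A/A_{11})^{-1}$ is a submatrix of $A^{-1}$ and
  $\norm{A/A_{11}}_C\ge1/(nM)=n\beta$. Hence $r=n$, and
  Theorem~\ref{thm:lower}(iii) applies. Finally $\kappa(A)\le n^5/\eps$.
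\end{proof}

On the same matrices Theorem~\ref{thm:upper} gives size $\OO(n\log n)$ and growth
$n^{\OO(1)}/\beta$. For a matrix with $\norm{A}_C=1$, the classical bound on the
backward error of truncated elimination is, up to polynomial factors,
\[
  \norm{A/A_{11}}_C+\mach\,g,
\]
where $\mach$ is the machine precision \cite[Chapter~9]{higham}. Take
$\beta=\sqrt{\mach}$ in Theorem~\ref{thm:upper} and
Corollary~\ref{cor:tradeoff}. For separator trees of logarithmic depth and small
$\mach$, the best value that sparse pivot sequences can guarantee for this
quantity is then $\sqrt{\mach}$, up to polynomial factors. In terms of this
bound, sparsity costs half of the digits.

\section{Dropping and Small Entries}
\label{sec:robust}

The matrix of Theorem~\ref{thm:lower} has entries of order $\eps^3$, and part of
the fill is smaller still. Two results show that the conflict is not removed by
discarding small entries and does not depend on their presence. In both, the
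constants depend on the dimension. The first covers arbitrary triangular factors,
and hence any rule for dropping entries or perturbing pivots.

\begin{theorem}
  \label{thm:drop}
  Let $A$ be the matrix of Theorem~\ref{thm:lower}. There is $c>0$, depending
  only on $q$ and $d$, with the following property. Let $P$ and $Q$ be
  permutation matrices, and let $L$ and $U$ be lower and upper triangular with
  fewer than $n^2/10$ nonzeros together. Then
  \[
    \norm{PAQ-LU}_C\ge c\,\eps^{3d+13}\quad\text{or}\quad
    \norm{\,\abs L\abs U\,}_C\ge c/\eps.
  \]
\end{theorem}
\begin{proof}
  Suppose that both inequalities fail for a sufficiently small $c$. Then
  $\tilde A=P^TLUQ^T$ is within $1/M$ of $A^\circ$ and has an inverse of norm at
  most $M$. Up to diagonal scaling, $L$ and $U$ are therefore the factors of a
  pivot sequence of length $n$ for $\tilde A$. Its Schur complements satisfy
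  $\norm{\tilde S_t}_2\le n\norm{\,\abs L\abs U\,}_C\le G/2$. By
  Lemma~\ref{lem:perturb} it is a pivot sequence for $A$ with $\norm{S_t}_2\le G$
  and
  \[
    \norm{S_t-\tilde S_t}_2\le G^2M^2\,nc\,\eps^{3d+13}
    \le n^7c\,\eps^{3d+9}<\zeta.
  \]
  The $n^2/10$ entries provided by Lemma~\ref{lem:dense} are thus nonzero for
  $\tilde A$ as well, which is a contradiction.
\end{proof}

With $\eps=\mach^{1/(3d+14)}$ and small $\mach$, all such factors satisfy
\[
  \norm{PAQ-LU}_C+\mach\norm{\,\abs L\abs U\,}_C\ge c\,\mach^{1-1/(3d+14)}.
\]
On this fixed pattern, sparse triangular factors therefore cannot make the
left-hand side $\OO(\mach)$ for all matrices, whatever dependence on $n$ is
allowed in the constant.

\begin{theorem}
  \label{thm:flat}
  For each $p\ge40$ there is $c>0$ such that the following holds for all
  sufficiently small $\eps>0$. There is a bordered block diagonal matrix $A$,
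  with $2p$ blocks and a border of order $p$ each and with all nonzeros in
  $[1,4]$, for which every pivot sequence of size less than $p^4/64$ has
  $g\ge c/\eps$ or $\norm{A/A_{11}}_C\ge c\,\eps$.
\end{theorem}

Here $n=2p^2+p$ and $h=4p$. Theorem~\ref{thm:upper} gives size $\OO(n^{3/2})$,
whereas $p^4/64$ is of order $n^2$.

\begin{proof}
  Let block $a$ be $K_a=\one\one^T+\eps D_a$. Let the border rows be
  $\mathbf g_a\mathbf e_a^T$ in the columns of this block, let the border columns
  be $\mathbf f_a\mathbf h_a^T$ in its rows, and let the corner be $H$. The
  entries of $D_a$, $H$ and the four families of vectors are fixed algebraically
  independent numbers in $[1,2]$. Any $p$ of the $\mathbf g_a$ are linearly
  independent, and so are any $p$ of the $\mathbf h_a$. As $\eps\to0$, a minor of
  $K_a$ of order $k$ has exact order $\eps^{k-1}$. A minor of order $k\ge2$ that
  includes the additional row $\mathbf e_a^T$ or the additional column
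  $\mathbf f_a$ has exact order $\eps^{k-2}$. In particular, for small $\eps$ a
  nontrivial combination of $k$ vectors among $\mathbf e_a^T$ and the rows of
  $K_a$ has at most $k-1$ zeros. The same holds for $\mathbf f_a$ and the
  columns.

  If $r<p^2/8$, then
  $\norm{A/A_{11}}_2\ge\sigma_{r+1}(A)\ge\min_a\sigma_p(K_a)$, which has order
  $\eps$. Otherwise consider the steps $t\le p^2/8$. Call a block \emph{open} if
  fewer than $p/2$ of its rows and fewer than $p/2$ of its columns are used in
  these steps. At most $p/2$ blocks are not open. Call a step \emph{light} if its
  pivot row and its pivot column have at most $p^2/4$ nonzeros each. If the size
  is less than $p^4/64$, then more than $2p$ of the steps are light.

  Consider a light step. Let $\by^a$ and $\bx^a$ be the parts of $\by_t$ and
  $\bx_t$ in block $a$, and let $\by^0$ be the border part of $\by_t$. In block
  $a$ the pivot row is proportional to
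  \[
    (\by^a)^TK_a+(\mathbf g_a^T\by^0)\,\mathbf e_a^T .
  \]
  If the block is open and this combination is nontrivial, it has more than $p/2$
  nonzeros. If $\by^0\neq0$, then $\mathbf g_a^T\by^0\neq0$ for more than $p$
  blocks, and the step is not light. Hence $\by^0=0$, and $\by^a\neq0$ for fewer
  than $p$ blocks. The same conclusions hold for $\bx_t$.

  Since $1=\by_t^TA\bx_t=\sum_a(\by^a)^TK_a\bx^a$, some block $a$ has
  $\by^a\neq0$ and $\bx^a\neq0$. Suppose that $k'$ of its rows and $k''$ of its
  columns were used before step $t$. The row $(\by^a)^TK_a$ vanishes on these
  $k''$ columns, so $\by^a$ has more than $k''$ nonzeros. Likewise $\bx^a$ has
  more than $k'$ nonzeros. This is possible only if $k'=k''$ and both $i_t$ and
  $j_t$ lie in block $a$. The case $k'=0$ occurs at most once for each block, so
  some light step has $k'\ge1$. For this step Cramer's rule and the orders of the
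  minors show that $\mathbf e_a^T\bx^a$ has exact order 1 and
  $\mathbf f_a^T\by^a$ has exact order $1/\eps$.

  The border part of $A\bx_t$ is
  $\sum_{a'}\mathbf g_{a'}(\mathbf e_{a'}^T\bx^{a'})$, with fewer than $p$
  nonzero terms. By linear independence its norm is bounded below by a positive
  constant. In the same way the border part of $\by_t^TA$ has norm at least a
  constant times $1/\eps$. By \eqref{eq:update} the growth is at least $c/\eps$.
  The constants are uniform because there are finitely many index sets.
\end{proof}

\section{Comparison to Existing Methods}
\label{sec:comparison}

George and Ng \cite{georgeng} bound the fill of elimination with row interchanges
by that of the Cholesky factorization of $A^TA$. Gilbert and Ng \cite{gilbertng}
study the tightness of such bounds when the column order is prescribed. The upper
bound holds for every row order, including the one from \cite{shah}. Polynomial
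growth is therefore always possible for a nonsingular matrix if the fill of the
normal matrix is accepted. Theorem~\ref{thm:lower} shows that in the worst case
this fill is necessary up to a constant factor, with both orders free, even when
$A$ itself has an order without fill. The normal matrix is not needed to select
$A_{11}$ in \cite{schork}, but its fill cannot always be avoided in a stable
factorization. It also follows that the conflict arises only for patterns whose
normal matrix has much more fill than $A$, such as those with long rows and long
columns.

Multifrontal methods \cite{duff} pass a pivot to the parent node when it fails a
threshold test. The number of such delays is not bounded in terms of the
separators, as \eqref{eq:arrow} shows. In Algorithm~\ref{alg:order} a node
performs at most $2s_v$ pivots for all values of the entries.

Static pivoting \cite{li} fixes the order in advance and replaces tiny pivots by
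numbers of size $\sqrt{\mach}\norm{A}$, without a worst case bound on the growth.
Theorem~\ref{thm:upper} attains the level $\sqrt{\mach}$, up to polynomial
factors, by the choice of pivots alone. Theorem~\ref{thm:drop} applies to static
pivoting as well, but with a weaker exponent.

Matrix stretching \cite{grcar} splits dense rows and columns by introducing new
variables. It factorizes a larger matrix and is not subject to the lower bounds.
Neither are factorizations that use orthogonal transformations. The results show
that some step of this kind, beyond a permutation, is necessary in the worst
case.

\section{Conclusions}
\label{sec:conclusions}

For matrices with separator trees of logarithmic depth, the worst case growth of
sparse rank revealing elimination at tolerance $\beta$ has been determined to be
$1/\beta$ up to polynomial factors. The upper bound comes from nested submatrices
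of maximum volume. The lower bound holds for all pivot orders and remains valid
until the factors have a constant fraction of all entries. It is not known
whether the pivots of Theorem~\ref{thm:upper} can be found at the cost of the
factorization itself, and Theorem~\ref{thm:polytime} does not claim this. The
best exponent in Theorem~\ref{thm:drop}, where entries may be dropped, also
remains open.

\begin{thebibliography}{99}

\bibitem{avron} H.~Avron and C.~Boutsidis. Faster subset selection for matrices
  and applications. \emph{SIAM J. Matrix Anal. Appl.}, 34, 2013.

\bibitem{damle} A.~Damle, S.~Glas, A.~Townsend, and A.~Yu. How to reveal the rank
  of a matrix? arXiv:2405.04330, 2024.

\bibitem{druinsky} A.~Druinsky and S.~Toledo. Factoring matrices with a
  tree-structured sparsity pattern. \emph{Linear Algebra Appl.}, 435, 2011.

\bibitem{duff} I.~S. Duff and J.~K. Reid. The multifrontal solution of
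  unsymmetric sets of linear equations. \emph{SIAM J. Sci. Statist. Comput.}, 5,
  1984.

\bibitem{fomin} F.~V. Fomin, D.~Lokshtanov, M.~Pilipczuk, S.~Saurabh, and
  M.~Wrochna. Fully polynomial-time parameterized computations for graphs and
  matrices of low treewidth. \emph{ACM Trans. Algorithms}, 14, 2018.

\bibitem{george} A.~George. Nested dissection of a regular finite element mesh.
  \emph{SIAM J. Numer. Anal.}, 10, 1973.

\bibitem{georgeng} A.~George and E.~Ng. An implementation of Gaussian elimination
  with partial pivoting for sparse systems. \emph{SIAM J. Sci. Statist. Comput.},
  6, 1985.

\bibitem{gilbertng} J.~R. Gilbert and E.~G. Ng. Predicting structure in
  nonsymmetric sparse matrix factorizations. In \emph{Graph Theory and Sparse
  Matrix Computation}. Springer, 1993.

\bibitem{grcar} J.~F. Grcar. Matrix stretching for linear equations. Report
  SAND90-8723, Sandia National Laboratories, 1990. arXiv:1203.2377.

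\bibitem{higham} N.~J. Higham. \emph{Accuracy and Stability of Numerical
  Algorithms}. SIAM, second edition, 2002.

\bibitem{li} X.~S. Li and J.~W. Demmel. Making sparse Gaussian elimination
  scalable by static pivoting. In \emph{Proc. ACM/IEEE Conference on
  Supercomputing}, 1998.

\bibitem{lyons} R.~Lyons. Determinantal probability measures. \emph{Publ. Math.
  Inst. Hautes \'Etudes Sci.}, 98, 2003.

\bibitem{pan} C.-T. Pan. On the existence and computation of rank-revealing $LU$
  factorizations. \emph{Linear Algebra Appl.}, 316, 2000.

\bibitem{schork} L.~Schork and J.~Gondzio. Rank revealing Gaussian elimination by
  the maximum volume concept. Technical Report ERGO 18-002, University of
  Edinburgh, 2018.

\bibitem{shah} R.~Shah and J.~Urschel. Entry growth in Gaussian elimination.
  arXiv:2608.19189, 2026.

\bibitem{solomonik} E.~Solomonik. Sparse LDL, LU, and inverse butterfly
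  factorization via tree decomposition. arXiv:2504.20305, 2025.

\bibitem{strassen} V.~Strassen. The existence of probability measures with given
  marginals. \emph{Ann. Math. Statist.}, 36, 1965.

\end{thebibliography}

\end{document}
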